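# Sampled Convex Programs with Ambiguous Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ambiguous chance constrained program asks for a decision that is reliable under every distribution in a ball. The sampled convex program (SCP) supplies such a decision with confidence $1-\beta$ from $O(\ln\beta^{-1})$ independent samples of the ball's center. We ask what happens when the samples are themselves ambiguous, meaning that the law of each sample, given the past, is only known to lie in the ball. We take the worst case over samplers and over convex programs in $n\ge2$ variables, with a nonatomic center, a fixed risk level, and a fixed, sufficiently small positive radius. For a relative entropy ball, the probability that the SCP fails after $N$ samples is of order exactly $(\ln N)^{n-2}/N$. The required sample size is therefore of order $\beta^{-1}(\ln\beta^{-1})^{n-2}$. For a $\chi^2$ ball the decay remains exponential, and we compute the exponent. As the radius vanishes, it tends to half the ambiguity-free exponent. These rates come from general bounds for $\phi$-divergence balls, expressed through the perturbed risk level.**

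***Index Terms*—Chance constraints, scenario approach, distributional ambiguity, dependent samples, sample complexity.**

## I. Introduction

Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex, and let $f(x,\delta)$ be closed and convex in $x$ for each $\delta$ in a Borel set $\Delta\subseteq\mathbb R^m$. Given a risk level $\epsilon\in(0,1)$ and a ball $\mathcal P$ of distributions of radius $r$ around $\mathbb P_0$, the *ambiguous chance constrained program* (ACCP) of [1], [2] is

$$
\begin{aligned}
\text{minimize}\quad & c^\top x\\
\text{subject to}\quad & x\in\mathcal X,\qquad \mathbb P\{f(x,\delta)>0\}\le\epsilon\quad\forall\,\mathbb P\in\mathcal P.
\end{aligned}\tag{1}
$$

Write $\mathcal X^r_\epsilon$ for its feasible set. Tseng, Bitar and Tang [1] approximate (1) by the *sampled convex program* (SCP)

$$
\begin{aligned}
\text{minimize}\quad & c^\top x\\
\text{subject to}\quad & x\in\mathcal X,\qquad f(x,\delta_t)\le0,\quad t=1,\dots,N.
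\end{aligned}\tag{2}
$$

They show that the classical guarantee for (2) carries over once $\epsilon$ is replaced by a *perturbed risk level*. The total variation, Hellinger, relative entropy and $\chi^2$ distances differ only in the value of this level. Whenever it is positive, the probability that the solution of (2) is infeasible for (1) decays exponentially in $N$. Very high confidence is thus cheap.

This model treats the future and the data differently. The realization on which the decision is tested may come from anywhere in $\mathcal P$, whereas the samples come independently from exactly $\mathbb P_0$. Samples recorded from the uncertain system, or produced by an approximate simulator, need not be so well behaved. We therefore ask: *what confidence does the SCP provide when each sample, given the preceding ones, is only known to be drawn from some member of $\mathcal P$?*

### A. Contribution and Organization

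Section II bounds the worst-case failure probability from above and below for $\phi$-divergence balls with a nonatomic center and $n\ge2$. It also characterizes the balls for which this probability tends to zero. The bounds show that the confidence parameter $\beta$ must be perturbed by the same map as the risk level.

Section III shows that the distances of [1] now behave very differently. For small positive radii, the sample size is logarithmic in $1/\beta$ under $\chi^2$, of order $\beta^{-1}(\ln\beta^{-1})^{n-2}$ under relative entropy, and infinite for small $\beta$ under the other two distances. The relative entropy rate is our main result. For an intermediate range of radii, our bounds on it differ by one logarithmic factor. Section IV concludes, and the longer proofs are in the Appendix.

### B. Notation

Let $[N]=\{1,\dots,N\}$, and let $\delta_I$ be the list of samples indexed by $I$. For a finite list $S$ of points of $\Delta$, let $x(S)$ and $J(S)$ be the solution and value of the corresponding SCP. Put $\hat x_N=x(\delta_{[N]})$ and $V(x)=\mathbb P_0\{f(x,\delta)>0\}$. Constants, including those in $\Theta(\cdot)$, may depend on $n$, $\epsilon$, $r$ and the divergence, but on nothing else.

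## II. Sampled Convex Programs under Ambiguous Sampling

### A. Ambiguity Set

Let $\mathbb P_0$ be nonatomic, let $r>0$, and let $\phi:[0,\infty)\to[0,\infty)$ be convex and continuous with $\phi(1)=0$. We take

$$
\mathcal P=\Big\{\mathbb P\ll\mathbb P_0:\ \int\phi\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)d\mathbb P_0\le r\Big\}.
$$

The choices $\frac12|t-1|$, $(\sqrt t-1)^2$, $t\ln t-t+1$ and $(t-1)^2$ give the total variation, squared Hellinger, relative entropy and $\chi^2$ distances.

Set $\psi(0)=0$, $\psi(1)=1$ and, for $0<p<1$,

$$
\psi(p)=\max\Big\{q\in[0,1]:\ p\,\phi\Big(\frac qp\Big)+(1-p)\,\phi\Big(\frac{1-q}{1-p}\Big)\le r\Big\}.\tag{3}
$$

Jensen's inequality gives $\max_{\mathbb P\in\mathcal P}\mathbb P\{A\}=\psi(\mathbb P_0\{A\})$, with the maximum attained by a density that is constant on $A$ and on $A^c$ (cf. [5], [6]). The function $\psi$ is nondecreasing, and $\psi(p)\ge p$. The constraint in (3) is jointly convex, so $\psi$ is concave on $(0,1)$ and continuous on $(0,1]$. The perturbed risk level of [1] and the feasible set of (1) are

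$$
\nu^r_\epsilon=\max\{p:\psi(p)\le\epsilon\},\qquad \mathcal X^r_\epsilon=\{x\in\mathcal X:V(x)\le\nu^r_\epsilon\}.
$$

We abbreviate $\nu=\nu^r_\epsilon$ and assume throughout that $\nu>0$, since otherwise the guarantee of [1] is already vacuous.

We also need the largest central probability of an event that a member of $\mathcal P$ can omit entirely:

$$
\sigma=\max\{p:\psi(1-p)=1\}\in(0,1).
$$

If $\mathbb P_0\{G\}=\sigma$, then $\mathbb P_0\{\cdot\mid G^c\}\in\mathcal P$. One has $\sigma=1-e^{-r}$ for relative entropy and $\sigma=r/(1+r)$ for $\chi^2$.

### B. Ambiguous Samplers

An *ambiguous sampler* is a law $\mathbb Q$ on $\Delta^N$ with density $\prod_{t}q_t(z_t\mid z_1,\dots,z_{t-1})$ with respect to $\mathbb P_0^N$. Here each $q_t$ is Borel and, for every history, is the density of a member of $\mathcal P$.

**Assumption 1.** For every finite list $S$, including the empty one, the SCP has a unique solution and its feasible set has an interior point. The maps $f$ and $S\mapsto x(S)$ are Borel.

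We study the *worst-case failure probability*

$$
\beta_N=\sup\ \mathbb Q\{\hat x_N\notin\mathcal X^r_\epsilon\}.
$$

The supremum runs over all ambiguous samplers and all programs $(c,\mathcal X,f)$ in $n$ variables that satisfy Assumption 1.

### C. Probabilistic Guarantees

The benchmark is the following result for central sampling, from [4] and [1, Lemma 1].

**Theorem 1.** Under Assumption 1, for $N\ge n$,

$$
\mathbb P_0^N\{\hat x_N\notin\mathcal X^r_\epsilon\}\le\Phi(\nu):=\sum_{i=0}^{n-1}\binom Ni\nu^i(1-\nu)^{N-i}.
$$

Its counterpart for ambiguous samplers depends on how much probability $\mathcal P$ can give to exponentially rare events. Define

$$
\gamma(s)=\psi(e^{-s}),\qquad \Gamma(N)=1+\int_0^N\gamma(s)\,ds.
$$

The function $\gamma$ inverts the perturbed risk level: $\gamma(s)\le\beta$ if and only if $e^{-s}\le\nu^r_\beta$.

**Theorem 2.** Let $n\ge2$. There are constants $a,b,C>0$ such that the following hold.

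(a) If $\nu>n\sigma$, then for all $N\ge1$,
$$
\beta_N\le C\,\gamma(aN)\,\Gamma(N)^{n-2}.
$$
If only $\nu>\sigma$, the same bound holds with exponent $n-1$.

(b) If $s\gamma(s)$ is bounded, then for all $N\ge1$,
$$
\beta_N\ge C^{-1}\gamma(bN)\,\Gamma(N)^{n-2}.
$$
A single program achieves this for all $N$, with a sampler that depends on $N$.

(c) $\beta_N\to0$ if and only if $\nu>\sigma$ and $\phi(t)/t\to\infty$ as $t\to\infty$.

The proof occupies Appendices A, C and D. The mechanism is as follows. Even in the plane, convex constraints can exclude arbitrary subsets of a large collection of unreliable decisions. After $N$ samples, an exponentially small fraction of these decisions survives. One further constraint can make a survivor optimal. Such constraints have central probability $e^{-\Theta(N)}$, but a sampler that knows the past can produce one with probability $\gamma(\Theta(N))$.

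This selection can be spread over as many as $n-1$ samples. The last must arrive near time $N$, and the freedom to place each of the others contributes a factor $\Gamma(N)$. Part (a) shows that, when $\nu>n\sigma$, no other strategy does better.

A selection made in one step gives a bound with explicit constants, proved in Appendix B.

**Proposition 1.** Let $n\ge2$ and $N\ge1$. If $\nu<\sigma$, then $\beta_N=1$. If $\nu\ge\sigma$, then

$$
\beta_N\ge\psi(\sigma\lambda^{N-1}),\qquad\text{where }\lambda=\frac{1-\nu}{1-\sigma}.
$$

In particular, $\beta_N\le\beta<1$ requires $\nu\ge\sigma$ and

$$
\sigma\lambda^{N-1}\le\nu^r_\beta.\tag{4}
$$

Thus the sample size must grow with $\ln(1/\nu^r_\beta)$, which can be far larger than $\ln(1/\beta)$.

### D. Comparison with the Literature

The guarantees in [1], [2] and the later study of perturbed risk levels in [7] use independent samples from the center. Yan, Parise and Bitar [8] let the sampling law drift. They keep independence, and they require a finite decision set or Lipschitz constraints with a margin. Lauer [9] studies dependent scenarios through capacity measures and leaves open the extension of the bounds specific to convex programs. Dagan et al. [10] analyze sample compression under Dobrushin's condition, which an ambiguous sampler need not satisfy.

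Our sampling model is the $f$-smoothed adversary introduced by Block and Polyanskiy [11] for online learning. Their bounds involve the complexity of a function class, whereas convex constraints can have infinite VC dimension already for $n=2$. Superlinear growth of $\phi$ is a dividing line in [11] and in [12], as it is in Theorem 2(c). That valid examples, inserted adaptively, can harm a learner is known from [13], [14].

The closest tool that applies to all convex programs is a change of measure on the whole sample (see, e.g., [15]). We use it for the $\chi^2$ upper bound below. For relative entropy, it gives only

$$
\beta_N\le\frac{Nr+\ln2}{\ln(1/\Phi(\nu))}\ \longrightarrow\ \frac r{\ln(1/(1-\nu))}>0.
$$

To our knowledge, no vanishing bound and no matching lower bound were previously available in this case.

## III. Specific Distance Functions

### A. Relative Entropy and the $\chi^2$-Distance

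Let $N^*(\beta)=\min\{N:\beta_N\le\beta\}$, with $\min\emptyset=\infty$.

**Corollary 1 (relative entropy).** Let $n\ge2$ and $\nu>n(1-e^{-r})$, which holds whenever $\sqrt{r/2}+nr<\epsilon$. Then, as $N\to\infty$ and $\beta\to0$ respectively,

$$
\beta_N=\Theta\Big(\frac{(\ln N)^{n-2}}N\Big),\qquad N^*(\beta)=\Theta\Big(\frac{(\ln\beta^{-1})^{n-2}}\beta\Big).
$$

If only $\nu>1-e^{-r}$, the lower bounds persist and the upper bounds hold with exponent $n-1$. For $n\ge 2$, every $r>0$ and $\beta\le1-e^{-r}$,

$$
N^*(\beta)\ge\frac r{\beta\,\ln(1/(1-\epsilon))}.\tag{5}
$$

*Proof.* For $p\le q$, the divergence in (3) lies between $q\ln(1/p)-\ln2$ and $q\ln(q/p)$. Hence $r/s\le\gamma(s)\le(r+\ln2)/s$ for $s>r$. It follows that $\Gamma(N)=\Theta(\ln N)$, and Theorem 2 gives the rates. Pinsker's inequality gives $\nu\ge\epsilon-\sqrt{r/2}$, and hence the sufficient condition. The upper estimate on the divergence also gives $\nu^r_\beta\le\beta e^{-r/\beta}$. Then (5) follows from (4) and $\lambda\ge1-\epsilon$. ∎

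**Corollary 2 ($\chi^2$-distance).** Let $N\ge n\ge2$ and $\nu>r/(1+r)$, so that $\lambda=(1+r)(1-\nu)<1$. Then

$$
\frac r{1+r}\,\lambda^{(N-1)/2}\le\beta_N\le\sqrt{(1+r)^N\Phi(\nu)}.
$$

Consequently $\beta_N^{1/N}\to\sqrt\lambda$, and $N^*(\beta)\sim2\ln\beta^{-1}/\ln\lambda^{-1}$ as $\beta\to0$.

*Proof.* Here $\psi(p)=\min\{1,p+\sqrt{rp(1-p)}\}$, which is at least $\sqrt{\sigma p}$ for $p\le\sigma$. Proposition 1 gives the lower bound. Integrating from the last sample to the first gives $\int(d\mathbb Q/d\mathbb P_0^N)^2d\mathbb P_0^N\le(1+r)^N$. The Cauchy–Schwarz inequality and Theorem 1 give the upper bound. Finally, $\Phi(\nu)^{1/N}\to1-\nu$. ∎

As $r\downarrow0$, the rate $\sqrt\lambda$ tends to $\sqrt{1-\epsilon}$, whereas the rate at $r=0$ is $1-\epsilon$. Arbitrarily small $\chi^2$ ambiguity in the samples therefore at least doubles the asymptotic sample size.

For the total variation and Hellinger balls, $\phi$ is not superlinear. Appendix D then gives $\inf_N\beta_N>0$, so $N^*(\beta)=\infty$ for small $\beta$. Admitting singular measures into these balls can only increase $\beta_N$.

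### B. Sample Size Requirements

Table I takes $n=10$, $\epsilon=0.2$ and $r=0.01$. Then $\nu\ge0.129$ for relative entropy and $\nu\ge0.16$ for $\chi^2$. The first two rows combine Theorem 1 and Corollary 2 with the Chernoff bound $\Phi(\nu)\le2^{n-1}(1-\nu/2)^N$. The last row is (5).

**TABLE I.** Sample sizes for confidence $1-\beta$.

| $\beta$ | $10^{-5}$ | $10^{-7}$ | $10^{-9}$ |
|---|---|---|---|
| Central samples, either ball (sufficient) | 267 | 336 | 405 |
| Ambiguous samples, $\chi^2$ (sufficient) | 399 | 524 | 650 |
| Ambiguous samples, relative entropy (necessary) | $4.4\cdot10^3$ | $4.4\cdot10^5$ | $4.4\cdot10^7$ |

### C. Recovering Exponential Confidence

For small radii, the loss under relative entropy can be avoided by using the same data differently. The following procedure is the standard confidence boosting construction [16]. Split the first $Kk$ samples into $K=\lfloor N/(2k)\rfloor$ blocks of length $k$, and solve the SCP on each block. Return a solution that violates the fewest of the remaining samples.

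**Proposition 2.** Suppose that $\phi(t)/t\to\infty$ and $\psi(\sigma)<1-\psi(1-\nu)$. There are constants $k\in\mathbb N$ and $\xi>0$ with the following property. For every program satisfying Assumption 1, every ambiguous sampler and every $N\ge2k$, the output lies outside $\mathcal X^r_\epsilon$ with probability at most $2^{-K}+Ke^{-N\xi^2/4}$.

The proof is in Appendix E. By Pinsker's inequality, the hypothesis holds for relative entropy whenever $r+3\sqrt{r/2}<\epsilon$.

## IV. Conclusion

When the samples share the ambiguity of the constraint, the choice of distance determines how the sample size of the SCP scales with the confidence. Two questions remain open. For relative entropy with $\sigma<\nu\le n\sigma$, we have only located the power of the logarithm between $n-2$ and $n-1$. Also, the constants in Theorem 2 are not uniform in $n$, so the behavior when $n$ grows with $N$ is not determined.

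## Appendix

### A. Proof of Theorem 2(a)

We use two standard facts (cf. [3]).

- By uniqueness, $f(x(S),z)>0$ if and only if $J(S,z)>J(S)$.
- Every list $S$ has a sublist of at most $n$ points with the same value, and hence the same solution. This is Helly's theorem applied to the sets $\{x\in\mathcal X:f(x,z)\le0\}$, $z\in S$, together with $\{x\in\mathcal X:c^\top x<J(S)\}$.

Let $(d,\alpha)$ be either $(n-1,\nu/n)$ or $(n,\nu)$, and assume $\alpha>\sigma$. We prove the bound with exponent $d-1$. For a finite list $S$, define

$$
\tau(S)=\max\big\{\tau:\mathbb P_0\{z:J(S,z)\ge\tau\}\ge\alpha\big\},\qquad D(S)=\{z:J(S,z)\ge\tau(S)\}.
$$

The maximum exists by left continuity. The relation $z\in D(S)$ is jointly measurable, and $\mathbb P_0\{D(S)\}\ge\alpha$. Therefore

$$
\mathbb P\{D(S)\}\ge\kappa:=1-\psi(1-\alpha)>0\qquad\forall\,\mathbb P\in\mathcal P.\tag{6}
$$

The first lemma shows that $d$ samples suffice to witness a failure.

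**Lemma 1.** If $V(\hat x_N)>\nu$, there is $I\subseteq[N]$ with $|I|\le d$ such that, whenever $I\subseteq I'\subseteq[N]$, no sample lies in $D(\delta_{I'})$.

*Proof.* Let $J^*=J(\delta_{[N]})$, and choose $B$ with $|B|\le n$ and $x(\delta_B)=\hat x_N$. We first find $I$ with $|I|\le d$ and

$$
\mathbb P_0\{z:J(\delta_I,z)>J^*\}>\alpha.\tag{7}
$$

If $|B|\le d$, take $I=B$. Otherwise $|B|=n$ and $\alpha=\nu/n$. Suppose $f(\hat x_N,z)>0$. The list $(\delta_B,z)$ then has a sublist of at most $n$ points with value above $J^*$. This sublist must contain $z$, so it omits some $\delta_i$ with $i\in B$. Thus $J(\delta_{B\setminus\{i\}},z)>J^*$. Since such points $z$ have probability greater than $\nu$, one of the $n$ sets $I=B\setminus\{i\}$ satisfies (7).

By monotonicity of $J$, (7) also holds for $I'$. Both inequalities in it are strict, so $\tau(\delta_{I'})>J^*$. On the other hand, every sample satisfies $J(\delta_{I'},\delta_t)\le J^*$. ∎

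Put $a=\kappa/(d+2)$ and $L_t=q_t(\delta_t\mid\delta_1,\dots,\delta_{t-1})$. For $0\le k\le N$, let $W_k=[N]\setminus[N-k]$ index the last $k$ samples. Let $E_k$ be the event that some $H\subseteq W_k$ with $|H|\le d$ satisfies

$$
L_t\le e^{ak}\quad(t\in H),\qquad \delta_t\notin D(\delta_{[N-k]\cup H})\quad(t\in W_k\setminus H).
$$

**Lemma 2.** There is a constant $C_1$ such that $\mathbb Q\{E_k\mid\delta_{[N-k]}\}\le C_1e^{-ak}$.

*Proof.* We adapt the union bound of [3]. Fix $H$, and integrate the conditional density $\prod_{t\in W_k}q_t$ over the corresponding event. Bound each factor with $t\in H$ by $e^{ak}$. Next hold the variables indexed by $H$ fixed, which fixes the set $D$. Integrate the other variables from last to first. By (6), each contributes at most $1-\kappa\le e^{-\kappa}$, whatever the history. Finally, integrate the variables in $H$ against $\mathbb P_0$.

Summing over $H$ gives

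$$
\sum_{j\le d}\binom kj e^{jak}e^{-\kappa(k-j)}\le e^d(k+1)^de^{-2ak}\le C_1e^{-ak}.\qquad∎
$$

Call $s=N+1-t$ the *age* of sample $t$, and put $\ell_s=a^{-1}\ln L_t$. By Markov's inequality, a density exceeds $e^{aw}$ on a set of central probability at most $e^{-aw}$. Hence

$$
\mathbb Q\{\ell_s>w\mid\delta_{[N-s]}\}\le\gamma(aw),\qquad w\ge0.\tag{8}
$$

Suppose $V(\hat x_N)>\nu$, and take $I$ from Lemma 1. Say that the age $s$ of a sample in $I$ *covers* $k\in\{0,\dots,N\}$ if $s\le k<\ell_s$. Taking $H=I\cap W_k$ shows that

$$
\text{if no age covers }k,\text{ then }E_k\text{ occurs}.\tag{9}
$$

Zero is never covered. Let $k$ be the largest uncovered integer. If $k=N$, then $E_N$ occurs.

If $k<N$, choose a minimal set of ages $s_1<\dots<s_j$ that covers $\{k+1,\dots,N\}$. Then $1\le j\le d$. Each $s_i$ covers an interval that starts at $s_i$, meets $\{k+1,\dots,N\}$ and omits $k$. Hence $s_1=k+1$. By minimality, no interval contains another, so their right endpoints increase with $i$. Set $s_{j+1}=N+1$. The integer $s_{i+1}-1$ lies in one of the first $i$ intervals, and therefore in the $i$th. Thus $E_k$ occurs and

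$$
\ell_{s_i}>s_{i+1}-1,\qquad i=1,\dots,j.
$$

These conditions concern distinct samples, all drawn before those in $W_k$. For fixed $k$ and $s_2,\dots,s_j$, successive conditioning with Lemma 2 and (8) bounds the joint probability by

$$
C_1e^{-ak}\,\gamma(aN)\prod_{i=2}^j\gamma\big(a(s_i-1)\big).
$$

Summing over all choices yields

$$
\mathbb Q\{V(\hat x_N)>\nu\}\le C_1e^{-aN}+\frac{C_1}{1-e^{-a}}\,\gamma(aN)\Big(1+\sum_{i=1}^N\gamma(ai)\Big)^{d-1}.
$$

We have $e^{-aN}\le\gamma(aN)$. Since $\gamma$ is nonincreasing and $a\le1$, the expression in large parentheses is at most $\Gamma(N)/a$. This proves (a). ∎

### B. Proof of Proposition 1

Both lower bounds lift lattice points to a paraboloid. Write $x=(u,y)\in\mathbb R^{n-1}\times\mathbb R$, let $\mathcal X=\{y\ge\|u\|^2\}$ with the Euclidean norm, and minimize $y$. Put $F_\emptyset(u)=\|u\|^2$ and, for nonempty $Z\subseteq\mathbb Z^{n-1}$,

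$$
F_Z(u)=\|u\|^2+\tfrac14-\tfrac12\operatorname{dist}(u,Z)^2=\tfrac12\|u\|^2+\tfrac14+\sup_{v\in Z}\big(v^\top u-\tfrac12\|v\|^2\big).
$$

These functions are finite and strongly convex. For $v\in\mathbb Z^{n-1}$, let $x_v=(v,\|v\|^2)$. Then

$$
x_v\text{ violates }y\ge F_Z(u)\iff v\in Z.\tag{10}
$$

Every constraint below depends measurably on the sample. It is either $y\ge F(u)$ with $F$ finite and strongly convex, or a lower bound on a coordinate of $u$. Hence Assumption 1 holds.

Choose $G$ with $\mathbb P_0\{G\}=\sigma$.

*Case $\nu<\sigma$.* Impose $y\ge F_{\{0\}}(u)$ on $G$ and $y\ge F_\emptyset(u)$ on $G^c$. Draw all samples from $\mathbb P_0\{\cdot\mid G^c\}$. The solution is $x_0$, and $V(x_0)=\sigma>\nu$.

*Case $\nu\ge\sigma$.* Fix $\lambda'\in(0,\lambda)$. For large $M$, put $k=\lfloor\lambda'M\rfloor$ and $K=\binom Mk$. Partition $G^c$ into $M$ cells of equal probability, and let $T_1,\dots,T_K$ be the unions of $k$ cells. Partition $G$ into sets $G_1,\dots,G_K$ of equal probability. With $e_1$ the first unit vector, impose

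$$
\begin{aligned}
&y\ge F_{Z(z)}(u),\quad Z(z)=\{ie_1:z\notin T_i\}, &&\text{for }z\in G^c,\\
&y\ge\|u\|^2+2K|u_1-i|, &&\text{for }z\in G_i.
\end{aligned}
$$

Since $i\le K$, the constraint for $G_i$ alone has solution $x_{ie_1}$. This point violates the constraints for all other $G_j$. By (10),

$$
V(x_{ie_1})=\sigma\Big(1-\frac1K\Big)+(1-\sigma)\Big(1-\frac kM\Big)\ \xrightarrow[M\to\infty]{}\ 1-(1-\sigma)\lambda'>\nu.
$$

Draw $\delta_1,\dots,\delta_{N-1}$ from $\mathbb P_0\{\cdot\mid G^c\}$. Let $A$ be the union of those $G_i$ for which $T_i$ contains all these samples. They occupy at most $N-1$ cells, so

$$
\mathbb P_0\{A\}\ge\sigma\prod_{j=0}^{N-2}\frac{k-j}{M-j}.
$$

Draw $\delta_N$ from a member of $\mathcal P$ that gives $A$ probability $\psi(\mathbb P_0\{A\})$. If $\delta_N\in G_i\subseteq A$, then $x_{ie_1}$ satisfies all earlier constraints and so equals $\hat x_N$. Letting $M\to\infty$ and then $\lambda'\uparrow\lambda$ proves the bound, by continuity of $\psi$. ∎

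### C. Proof of Theorem 2(b)

Let $d=n-1$. Choose $\eta\in(0,\frac12]$ so small that

$$
(1-\eta)^2>\nu,\qquad \eta\sup_{s\ge0}s\gamma(s)\le\tfrac12,\qquad \max_{1\le t\le1+2\eta}\phi(t)+\eta\phi(0)+\eta r\le r.\tag{11}
$$

*The program.* Choose $G$ with $\mathbb P_0\{G\}=\eta$, and let $R=\lceil d/\eta\rceil$. For each $k\ge1$, partition $G^c$ into $Rk$ cells of equal probability. Enumerate as $(k_i,T_i)$, $i\ge1$, all pairs $(k,T)$ in which $T$ is a union of $k$ cells of the $k$th partition. Put $T_0=\emptyset$.

At most $2^{Rk}$ indices have $k_i=k$. Choose $b\ge1$ with $d\sum_{k\ge1}2^{Rk}e^{-bk}\le\eta$. There are then disjoint sets $G_{j,i}\subseteq G$, for $j\in[d]$ and $i\ge1$, with $\mathbb P_0\{G_{j,i}\}=e^{-bk_i}$. In the setting of Appendix B, impose the following constraints.

- For $z\in G_{j,i}$, require $u_j\ge i$.
- For the other points of $G$, require $y\ge F_\emptyset(u)$.
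- For $z\in G^c$, require $y\ge F_{Z(z)}(u)$, where $Z(z)=\{v\in\mathbb Z_{\ge0}^d:z\notin T_{v_1}\cup\dots\cup T_{v_d}\}$.

This program does not depend on $N$. By (10) and (11), every $v\in\mathbb Z^d_{\ge0}$ satisfies

$$
V(x_v)\ge(1-\eta)(1-d/R)>\nu.\tag{12}
$$

*The sampling laws.* Let $h_k=\eta\gamma(bk)$, so that $kh_k\le\frac12$. Define

$$
\mathbb P_*=\mathbb P_0\{\cdot\mid G^c\},\qquad \mathbb P_{j,i}=(1-h_{k_i})\,\mathbb P_*+h_{k_i}\,\mathbb P_0\{\cdot\mid G_{j,i}\}.
$$

With $p=e^{-bk_i}$, the divergence of $\mathbb P_{j,i}$ from $\mathbb P_0$ is

$$
(1-\eta)\,\phi\Big(\frac{1-h_{k_i}}{1-\eta}\Big)+(\eta-p)\,\phi(0)+p\,\phi\Big(\frac{\eta\,\psi(p)}p\Big).
$$

By convexity and (3), the last term is at most $\eta r+p\phi(0)$. Thus (11) gives $\mathbb P_{j,i}\in\mathcal P$. It also gives $\mathbb P_*\in\mathcal P$.

*The sampler.* Proceed in stages $j=1,\dots,d$. Suppose stage $j$ begins with $k$ samples left to draw. Before each draw in this stage, take the least $i$ with $k_i=k$ such that $T_i$ contains all samples drawn so far in the stage. Such an $i$ exists because there are fewer than $k$ of them, all in $G^c$. Draw from $\mathbb P_{j,i}$. The stage ends when a sample falls in $G$. After stage $d$, and on histories of probability zero, draw from $\mathbb P_*$.

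Suppose $\delta_N\in G$. Then, for some $j\le d$, exactly $j$ samples lie in $G$, one in each of certain sets $G_{1,v_1},\dots,G_{j,v_j}$. Set the remaining coordinates of $v$ to zero. These $j$ constraints alone have solution $x_v$. Every other sample lies in $T_{v_1}\cup\dots\cup T_{v_j}$, so $x_v$ satisfies its constraint. Hence $\hat x_N=x_v$, which lies outside $\mathcal X^r_\epsilon$ by (12).

*The probability.* Fix $j\le d$ and $N=s_0>s_1>\dots>s_j=0$. The probability that stage $l$ ends with $s_l$ samples left, for every $l\le j$, is

$$
\prod_{l=1}^j h_{s_{l-1}}(1-h_{s_{l-1}})^{s_{l-1}-s_l-1}\ \ge\ 2^{-j}\prod_{l=1}^jh_{s_{l-1}}.
$$

These events are disjoint, so

$$
\beta_N\ \ge\ 2^{-d}h_N\sum_{\substack{S\subseteq[N-1]\\|S|\le d-1}}\ \prod_{k\in S}h_k\ \ge\ 2^{-d}d^{1-d}\,h_N\Big(1+\sum_{k=1}^{N-1}h_k\Big)^{d-1}.
$$

For the second inequality, expand the power. A term whose set of indices is $S$ is at most $\prod_{k\in S}h_k$, and at most $d^{d-1}$ terms share the same $S$.

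Finally, the expression in large parentheses is at least $1$, and it is also at least

$$
\eta\sum_{k=0}^{N-1}\gamma(bk)\ge\frac\eta b\int_0^N\gamma(s)\,ds.
$$

It is therefore at least $\eta\,\Gamma(N)/(2b)$. This proves (b). ∎

### D. Proof of Theorem 2(c)

First, $\psi(0+)=0$ if and only if $\phi(t)/t\to\infty$. Indeed, (3) gives $\psi(p)\phi(t)/t\le r$ for $t=\psi(p)/p$, which rules out $\psi(0+)>0$ under superlinear growth. Without superlinear growth, convexity gives $\phi(t)\le C_2t$ for $t\ge1$. A sufficiently small fixed $q>0$ is then feasible in (3) for all $p<q$.

Proposition 1 gives $\beta_N\ge\psi(0+)$ in all cases, and $\beta_N\ge\psi(\sigma)>0$ when $\nu\le\sigma$. This proves necessity.

For sufficiency, use Appendix A with $(d,\alpha)=(n,\nu)$. Fix $\zeta>0$ and $k_0\in\mathbb N$. Since $\gamma(s)\to0$, there are integers $k_0<k_1<\dots<k_n$ with $k_i\gamma(ak_{i+1})\le\zeta$ for $i<n$.

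Let $N\ge k_n$ and suppose $V(\hat x_N)>\nu$. Either some $k_i$ is uncovered, or one of the at most $n$ ages covers two of these $n+1$ integers. In the second case it covers two consecutive ones, so some $s\le k_i$ has $\ell_s>k_{i+1}$. By (8), (9) and Lemma 2,

$$
\beta_N\le(n+1)C_1e^{-ak_0}+n\zeta.
$$

The right side can be made arbitrarily small. ∎

### E. Proof of Proposition 2

By continuity, choose $\theta\in(\sigma,1)$ with $\xi:=1-\psi(1-\nu)-\psi(\theta)>0$. This forces $\theta<\nu$. The sufficiency argument of Appendix D applies to any level in $(\sigma,1)$ in place of $\nu$. Hence there is a constant $k$ such that each block, given the preceding ones, yields a solution with $V\le\theta$ with probability at least $\frac12$. Some block does so with probability at least $1-2^{-K}$.

Condition on the blocks and fix one such solution. Given the past, each of the $M\ge N/2$ remaining samples violates it with probability at most $\psi(\theta)$. Each of them violates any solution having $V>\nu$ with conditional probability at least $\psi(\theta)+\xi$.

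For each of these at most $K$ solutions, the Azuma–Hoeffding inequality bounds by $e^{-M\xi^2/2}$ the probability that its violation frequency reaches or crosses $\psi(\theta)+\xi/2$. If none does, the output has $V\le\nu$. ∎

## References

[1] S.-H. Tseng, E. Bitar, and A. Tang, "Random convex approximations of ambiguous chance constrained programs," in *Proc. 55th IEEE Conference on Decision and Control*, 2016, pp. 6210–6215.

[2] E. Erdoğan and G. Iyengar, "Ambiguous chance constrained problems and robust optimization," *Mathematical Programming*, vol. 107, pp. 37–61, 2006.

[3] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Transactions on Automatic Control*, vol. 51, no. 5, pp. 742–753, 2006.

[4] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM Journal on Optimization*, vol. 19, no. 3, pp. 1211–1230, 2008.

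[5] R. Jiang and Y. Guan, "Data-driven chance constrained stochastic program," *Mathematical Programming*, vol. 158, pp. 291–327, 2016.

[6] Z. Hu and L. J. Hong, "Kullback-Leibler divergence constrained distributionally robust optimization," *Optimization Online*, 2013.

[7] M. Heinlein, T. Alamo, and S. Lucia, "On the risk levels of distributionally robust chance constrained problems," arXiv:2409.01177, 2024.

[8] S. Yan, F. Parise, and E. Bitar, "Data-driven approximations of chance constrained programs in nonstationary environments," arXiv:2205.03748, 2022.

[9] F. Lauer, "Uniform risk bounds for learning with dependent data sequences," arXiv:2303.11650, 2023.

[10] Y. Dagan, C. Daskalakis, N. Dikkala, and S. Jayanti, "Learning from weakly dependent data under Dobrushin's condition," arXiv:1906.09247, 2019.

[11] A. Block and Y. Polyanskiy, "The sample complexity of approximate rejection sampling with applications to smoothed online learning," arXiv:2302.04658, 2023.

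[12] Y. Li, "Sample average approximation for distributionally robust optimization with $\phi$-divergences," arXiv:2604.10855, 2026.

[13] S. Mahloujifar, D. I. Diochnos, and M. Mahmoody, "Learning under $p$-tampering attacks," arXiv:1711.03707, 2017.

[14] K. G. Larsen, C. Pabbaraju, and A. Shetty, "Learning with monotone adversarial corruptions," arXiv:2601.02193, 2026.

[15] A. R. Esposito and M. Mondelli, "Concentration without independence via information measures," *IEEE Transactions on Information Theory*, vol. 70, 2024.

[16] D. Haussler, M. Kearns, N. Littlestone, and M. K. Warmuth, "Equivalence of models for polynomial learnability," *Information and Computation*, vol. 95, no. 2, pp. 129–161, 1991.
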